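# A short proof of the rate 2/p − 1 for Smolyak quadrature of $(\boldsymbol b,\varepsilon)$-holomorphic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zech and Schwab proved that Smolyak quadrature converges with the dimension-independent rate $2/p-1$ for Banach space valued, $(\boldsymbol b,\varepsilon)$-holomorphic integrands on $[-1,1]^{\mathbb N}$, where $\boldsymbol b\in\ell^p$ and $0<p<1$. The univariate rules are interpolatory, begin with the midpoint rule, and have polynomially bounded Lebesgue constants. We give a short, self-contained proof of this theorem, including its description of the index sets. The radii in our Cauchy estimates depend only on the support of a multiindex. This reduces the summability of the Taylor coefficients to the convergence of $\sum_s C^s s^{ps}/s!$ for every $C>0$. Under the same assumptions, the proof gives the rate $2/p-1$ in the number of quadrature points, whether or not these are nested.

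**Key words:** Smolyak quadrature, holomorphy, Taylor coefficients, downward closed sets

## 1 Introduction

Let $X$ be a Banach space and let $\mu$ be the uniform product probability measure on $U=[-1,1]^{\mathbb N}$. Integrals

$$Iu:=\int_U u(\boldsymbol y)\,\mathrm d\mu(\boldsymbol y) \tag{1.1}$$

of maps $u:U\to X$ arise as expectations of solutions to equations with random data. Such maps often extend holomorphically to a family of polydiscs, whose radii are constrained by a sequence $\boldsymbol b\in\ell^p$ with $0<p<1$ (Assumption 2.1). For these integrands, and for univariate rules satisfying (3.1), Zech and Schwab [12, Thm. 3.3] showed that Smolyak quadrature with at most $N$ multiindices attains the error $O(N^{-(2/p-1)})$. Throughout, numbered references to [12] are to the 2017 report.

Their proof has two parts. The first is a cancellation: a monomial of degree exactly one in some variable causes no quadrature error. The second, which is most of the work, shows that the remaining Taylor coefficients have a monotone majorant in $\ell^{p/2}$. Following Cohen, DeVore and Schwab [4, 5] and Chkifa, Cohen and Schwab [3], the variables are split into a leading block and a small tail. On the tail, Cauchy's estimate is used with radii of order $\nu_j/(|\boldsymbol\nu|b_j)$. This leads to the sequence $\boldsymbol b^{\boldsymbol\nu}|\boldsymbol\nu|!/\boldsymbol\nu!$. Its summability is established through two-sided Stirling bounds for multinomial coefficients, a rounding procedure for multiindices, and a Hölder factorization [12, Lemmas 2.4–2.6].

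Later treatments by Dũng [6] and by Dũng, Nguyen, Pham and Schwab [7] derive quadrature rates for Hilbert space valued maps from weighted $\ell^2$-summability of the coefficients. For holomorphic maps, [7] quotes the required coefficient bounds from earlier work. The difficulty is not avoided by using a single polydisc. In general this only gives reciprocal radii in $\ell^{p/(1-p)}$ [12, Rmk. 3.5, Example 4.1], and hence the exponent $2/p-3$.

The aim of this paper is to replace the second part by a much shorter argument. Let $S$ be the support of $\boldsymbol\nu$, and suppose that $\nu_j\ge2$ on $S$. With a fixed $\kappa>1$, we take

$$\rho_j=\kappa+\frac{\varepsilon}{2|S|b_j},\qquad\text{so that}\qquad \rho_j^{-\nu_j}\le\Big(\frac{2|S|b_j}{\varepsilon}\Big)^2\kappa^{2-\nu_j}\qquad(j\in S). \tag{1.2}$$

Two powers of $\rho_j$ supply the factor $b_j^2$, and the others supply geometric decay in the degree. After taking the power $p/2$, the multiindices with support of size $s$ contribute at most $C^ss^{ps}/s!$. Since $p<1$, these numbers are summable however large $C$ is. No smallness condition is needed, so the variables need not be split, and no multinomial coefficients occur. Monotonicity and the count of quadrature points only change the value of $C$.

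We have not found this use of (1.2) in the literature. The other ingredients are known:

- The cancellation and the sets $\mathcal F_k$ are due to [12].
- Our radii are essentially those of [5, 3], evaluated at the indicator of $S$ instead of at $\boldsymbol\nu$. The related idea of obtaining sparsity from boundedly many derivatives per variable appears, for Hermite expansions, in [1].
- The summation over finite sets in Lemma 2.3 is standard for product and order dependent weights in quasi-Monte Carlo theory, see [9, 11].
- Monotone majorants and stability bounds as in Lemma 3.1 are used in [2].
- The last step is a weighted form of Stechkin's argument, compare [6] and [10, Lemma 3.2]. In his setting, Dũng [6] already removed the arbitrarily small loss of rate that [12, Cor. 3.13] incurs for non-nested points.

None of these results is assumed below. The only nontrivial fact we quote is Cauchy's estimate and expansion in finitely many variables.

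### 1.1 Outline

Section 2 bounds the Taylor coefficients, and Section 3 treats the quadrature. The proof of the rate consists of Lemma 2.3, Theorem 2.4, Lemma 3.1 and Theorem 3.2. Proposition 2.6 supplies the additional properties of the index sets asserted in [12, Thm. 3.3]. Section 3.2 deduces the cost bound of [12], and Section 4 comments on the scope of the argument.

### 1.2 Notation and preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. We write $\mathcal F$ for the set of $\boldsymbol\nu\in\mathbb N_0^{\mathbb N}$ whose support $\operatorname{supp}\boldsymbol\nu=\{j:\nu_j\ne0\}$ is finite. For $k\in\mathbb N$ put

$$\mathcal F_k:=\{\boldsymbol\nu\in\mathcal F:\nu_j\ge k\text{ for all }j\in\operatorname{supp}\boldsymbol\nu\},\qquad |\boldsymbol\nu|:=\sum_j\nu_j,\qquad w_{\boldsymbol\nu}:=\prod_j(1+\nu_j).$$

Multiindices are ordered componentwise, so $w_{\boldsymbol\nu}$ is the number of $\boldsymbol\eta\le\boldsymbol\nu$. A set $\Lambda\subseteq\mathcal F$ is *downward closed* if $\boldsymbol\eta\le\boldsymbol\nu\in\Lambda$ implies $\boldsymbol\eta\in\Lambda$. A sequence $(m_{\boldsymbol\nu})$ is *monotonically decreasing* if $\boldsymbol\eta\le\boldsymbol\nu$ implies $m_{\boldsymbol\eta}\ge m_{\boldsymbol\nu}$.

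The letters $S,T$ always denote finite subsets of $\mathbb N$, and empty products equal $1$. Subsets of $\mathbb C^{\mathbb N}$ carry the product topology. If $X$ is real, $X_{\mathbb C}$ is its complexification, with a norm extending that of $X$. If $X$ is complex, $X_{\mathbb C}=X$.

## 2 Summability of Taylor coefficients

### 2.1 $(\boldsymbol b,\varepsilon)$-holomorphy

**Assumption 2.1.** *Let $p\in(0,1)$ and $\varepsilon>0$, and let $\boldsymbol b\in\ell^p(\mathbb N)$ have positive entries. Call $\boldsymbol\rho\in[1,\infty)^{\mathbb N}$ admissible if*

$$\sum_{j\in\mathbb N}b_j(\rho_j-1)\le\varepsilon .$$

*The map $u:U\to X$ has a continuous $X_{\mathbb C}$-valued extension, bounded in norm by $C_u$, to the union of the polydiscs $\{\boldsymbol z:|z_j|\le\rho_j\ \forall j\}$ with admissible $\boldsymbol\rho$. On each of these polydiscs, the extension is holomorphic in each variable $z_j$ for $|z_j|<\rho_j$.*

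This is implied by [12, Assumption 2.1] with $p<1$. We do not need $\boldsymbol b$ to be monotone. Fix

$$\kappa:=1+\frac{\varepsilon}{2\|\boldsymbol b\|_{\ell^1}}>1,\qquad\text{so that}\qquad\sum_jb_j(\kappa-1)=\frac\varepsilon2. \tag{2.1}$$

We use the following classical consequence of the iterated Cauchy formula, see e.g. [8, Sec. 2.1].

**Proposition 2.2.** *Let $M\in\mathbb N$ and $\boldsymbol\rho\in(1,\infty)^M$. Let $f$ be a continuous map from the closed polydisc of radii $\boldsymbol\rho$ into a complex Banach space, holomorphic in each variable in the interior. Then $f_{\boldsymbol\nu}:=\partial^{\boldsymbol\nu}f(\mathbf 0)/\boldsymbol\nu!$ satisfies $\|f_{\boldsymbol\nu}\|\le\boldsymbol\rho^{-\boldsymbol\nu}\sup\|f\|$, and $\sum_{\boldsymbol\nu}f_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}$ converges to $f$ absolutely and uniformly on $[-1,1]^M$.*

Apply this to the truncations $u^M(\boldsymbol y):=u(y_1,\dots,y_M,0,0,\dots)$. The constant sequence $\kappa$ is admissible. With $u_{\boldsymbol\nu}:=\partial^{\boldsymbol\nu}u(\mathbf 0)/\boldsymbol\nu!\in X$, we therefore have

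$$u^M(\boldsymbol y)=\sum_{\operatorname{supp}\boldsymbol\nu\subseteq\{1,\dots,M\}}u_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}\qquad\text{absolutely and uniformly on }U, \tag{2.2}$$

and

$$\|u_{\boldsymbol\nu}\|_X\le C_u\boldsymbol\rho^{-\boldsymbol\nu}\qquad\text{for all }\boldsymbol\nu\in\mathcal F\text{ and all admissible }\boldsymbol\rho\in(1,\infty)^{\mathbb N}. \tag{2.3}$$

Moreover, $u^M\to u$ uniformly on $U$. Indeed, $U$ is compact with the metric $\sum_j2^{-j}|y_j-y_j'|$, so $u$ is uniformly continuous.

### 2.2 $\ell^p$-summability over finite sets

**Lemma 2.3.** *Let $p\in(0,1)$ and let $\boldsymbol\beta\in\ell^p(\mathbb N)$ have positive entries. Define*

$$\gamma_S:=\sup_{T\supseteq S}\ \prod_{j\in T}\big(|T|\beta_j\big). \tag{2.4}$$

*Then $\sum_SD^{|S|}\gamma_S^p<\infty$ for every $D>0$. In particular, each $\gamma_S$ is finite.*

*Proof.* Bound the supremum defining $\gamma_S^p$ by the sum over $T\supseteq S$, and use $\sum_{S\subseteq T}D^{|S|}=(1+D)^{|T|}$. This gives

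$$\sum_SD^{|S|}\gamma_S^p\le\sum_T(1+D)^{|T|}\prod_{j\in T}\big(|T|\beta_j\big)^p\le1+\sum_{s\ge1}\frac{s^{ps}}{s!}\Big((1+D)\sum_j\beta_j^p\Big)^s .$$

The second inequality holds because each product $\prod_{j\in T}\beta_j^p$ with $|T|=s$ occurs $s!$ times in the expansion of $(\sum_j\beta_j^p)^s$. Since $s!\ge(s/\mathrm e)^s$, the $s$th root of the $s$th term is $O(s^{p-1})$. As $p<1$, the series converges. $\square$

### 2.3 $\ell^{p/k}$-summability of Taylor coefficients

Only $k=2$ is needed for quadrature, but the proof is the same for every $k$.

**Theorem 2.4.** *Let Assumption 2.1 hold, and let $k\in\mathbb N$ and $r\ge0$. There is a positive, monotonically decreasing sequence $(m_{\boldsymbol\nu})_{\boldsymbol\nu\in\mathcal F}$, independent of $u$ and $X$, with $m_{\boldsymbol\nu}<m_{\mathbf 0}$ for $\boldsymbol\nu\ne\mathbf 0$, such that*

$$w_{\boldsymbol\nu}^r\|u_{\boldsymbol\nu}\|_X\le C_um_{\boldsymbol\nu}\quad\text{for all }\boldsymbol\nu\in\mathcal F_k,\qquad K:=\sum_{\boldsymbol\nu\in\mathcal F}w_{\boldsymbol\nu}m_{\boldsymbol\nu}^{p/k}<\infty. \tag{2.5}$$

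*Proof.* Put $\theta:=\kappa^{-1/2}<1$, and choose $A>0$ such that $(1+n)^r\kappa^{k-n}\le A^k\theta^n$ for all $n\in\mathbb N$. With $\beta_j:=2Ab_j/\varepsilon$ and $\gamma_S$ as in (2.4), define

$$m_{\boldsymbol\nu}:=\gamma_{\operatorname{supp}\boldsymbol\nu}^k\,\theta^{|\boldsymbol\nu|}. \tag{2.6}$$

Enlarging $S$ does not increase $\gamma_S$. Hence this sequence is monotonically decreasing and attains its maximum only at $\mathbf 0$.

Let $\boldsymbol\nu\in\mathcal F_k$ have support $S$. Set $\rho_j:=\kappa+\varepsilon/(2|S|b_j)$ for $j\in S$ and $\rho_j:=\kappa$ otherwise. By (2.1), $\sum_jb_j(\rho_j-1)\le\varepsilon/2+\varepsilon/2$, so $\boldsymbol\rho$ is admissible. For $j\in S$ we have $\nu_j\ge k$, and therefore

$$(1+\nu_j)^r\rho_j^{-\nu_j}\le(1+\nu_j)^r\kappa^{k-\nu_j}\Big(\frac{2|S|b_j}{\varepsilon}\Big)^k\le\big(|S|\beta_j\big)^k\theta^{\nu_j}.$$

Multiplying over $j\in S$ and using (2.3) proves the first claim in (2.5).

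For the second claim, group the multiindices by their support:

$$\sum_{\boldsymbol\nu\in\mathcal F}w_{\boldsymbol\nu}m_{\boldsymbol\nu}^{p/k}=\sum_S\gamma_S^pD^{|S|},\qquad D:=\sum_{n\ge1}(1+n)\theta^{np/k}<\infty. \tag{2.7}$$

This is finite by Lemma 2.3. $\square$

Theorem 2.4 suffices for the convergence rate. The statement of [12, Thm. 3.3] also says that the majorant can be chosen with the properties listed in [12, Thm. 2.11 (ii)]. We obtain these by a small change to (2.6).

**Assumption 2.5.** *The set $Z\subseteq\mathbb N_0$ contains $0$. There is $L\ge1$ such that $\lfloor n\rfloor_Z:=\max\{a\in Z:a\le n\}$ satisfies $\lfloor n\rfloor_Z\ge n/L$ for all $n\in\mathbb N_0$.*

We apply $\lfloor\cdot\rfloor_Z$ to multiindices componentwise. The rounding sets in [12] are $Z_k=\{0,1\}\cup\{\zeta_i:\zeta_i>k\}$, where the integers $0=\zeta_0<\zeta_1=1<\zeta_2<\cdots$ satisfy $\zeta_{i+1}-\zeta_i\le C_Z(\zeta_i-\zeta_{i-1})$. This gives $\zeta_{i+1}\le(1+C_Z)\zeta_i$ for $i\ge1$. Only finitely many $\zeta_i$ are omitted from $Z_k$, so the ratios of its consecutive positive elements are bounded. Thus $Z_k$ satisfies Assumption 2.5.

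**Proposition 2.6.** *In the setting of Theorem 2.4, let $0<q<p$ and let $Z$ satisfy Assumption 2.5. The sequence $(m_{\boldsymbol\nu})$ can be chosen to have the following additional properties.*

*(i) $m_{\boldsymbol\nu}=m_{\boldsymbol\eta}$ if and only if $\lfloor\boldsymbol\nu\rfloor_Z=\lfloor\boldsymbol\eta\rfloor_Z$.*

*(ii) There is $c>0$ such that, for every $n\in\mathbb N$, the $n$th largest term is at least $cn^{-k/q}$.*

*(iii) There is $\sigma\in(0,1)$, and for every $D>1$ there is $C_D$, such that*

$$m_{\boldsymbol\nu}\le m_{\mathbf 0}\,\sigma^{|\boldsymbol\nu|},\qquad m_{\boldsymbol\nu}\le C_DD^{-|\operatorname{supp}\boldsymbol\nu|}\qquad\text{for all }\boldsymbol\nu\in\mathcal F. \tag{2.8}$$

*Consequently, as $x\to0^+$,*

$$\begin{aligned}g(x)&:=\min\{d\in\mathbb N_0:m_{\boldsymbol\nu}\le x\text{ whenever }\textstyle\max_j\nu_j\ge d\}=O(\log(1/x)),\\ h(x)&:=\min\{d\in\mathbb N_0:m_{\boldsymbol\nu}\le x\text{ whenever }|\operatorname{supp}\boldsymbol\nu|\ge d\}=o(\log(1/x)).\end{aligned}$$

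*Proof.* *1st Step: construction.* Replace $\beta_j$ by $\max\{\beta_j,j^{-1/q}\}$. The new sequence is still in $\ell^p$, and no $\gamma_S$ decreases. For numbers $\theta_j\in[\theta,\theta^{1/2}]$, to be chosen in the second step, put

$$m_{\boldsymbol\nu}:=\gamma_S^k\prod_{j\in S}\theta_j^{\lfloor\nu_j\rfloor_Z},\qquad S=\operatorname{supp}\boldsymbol\nu .$$

This sequence is monotonically decreasing. With $\sigma:=\theta^{1/(2L)}<1$, it satisfies

$$\gamma_S^k\theta^{|\boldsymbol\nu|}\le m_{\boldsymbol\nu}\le\gamma_S^k\sigma^{|\boldsymbol\nu|}. \tag{2.9}$$

The lower bound preserves the first claim in (2.5). The upper bound preserves the second, by (2.7) with $\sigma$ in place of $\theta$. It also gives $m_{\boldsymbol\nu}<m_{\mathbf 0}$ for $\boldsymbol\nu\neq\mathbf 0$.

*2nd Step: proof of (i).* Rounding preserves supports, so $m_{\boldsymbol\nu}=m_{\lfloor\boldsymbol\nu\rfloor_Z}$. Draw the $\theta_j$ independently and uniformly from $[\theta,\theta^{1/2}]$. Suppose that $\boldsymbol\nu,\boldsymbol\eta\in\mathcal F\cap Z^{\mathbb N}$ differ in coordinate $j$. With the other $\theta_i$ fixed, the equation $m_{\boldsymbol\nu}=m_{\boldsymbol\eta}$ prescribes the value of $\theta_j^{\nu_j-\eta_j}$, so it holds with probability zero. There are only countably many such pairs, so almost every choice satisfies (i). Fix one.

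*3rd Step: proof of (ii) and (iii).* At each of the first $n$ unit multiindices $\mathbf e_j$ we have $m_{\mathbf e_j}\ge\theta\beta_j^k\ge\theta n^{-k/q}$. This proves (ii).

The first bound in (2.8) follows from (2.9) and $\gamma_S^k\le\gamma_\emptyset^k=m_{\mathbf 0}$. The second follows because $D^{p|S|/k}\gamma_S^p$ is bounded in $S$, by Lemma 2.3. For small $x$, these bounds give

$$g(x)\le1+\frac{\log(m_{\mathbf 0}/x)}{\log(1/\sigma)},\qquad h(x)\le1+\frac{\log(C_D/x)}{\log D}.$$

Since $D$ is arbitrary, (iii) follows. $\square$

**Remark 2.7.** The rest of [12, Thm. 2.11] follows as well. Write $m^{(k)}$ for the sequence obtained with parameter $k$. The sequence $t$ of that theorem can be taken as $\min\{m^{(1)},m^{(k)}\}$ on $\mathcal F_k$ and as $m^{(1)}$ elsewhere. The case $k=1$ gives $\sum_{\boldsymbol\nu}\|u_{\boldsymbol\nu}\|_X<\infty$. Letting $M\to\infty$ in (2.2) then shows that the full Taylor series converges absolutely and uniformly to $u$. We do not use this below.

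## 3 Smolyak quadrature

For each $n\in\mathbb N_0$, let $\chi_{n;0},\dots,\chi_{n;n}\in[-1,1]$ be distinct points with Lebesgue constant $L_n$. As in [12], assume that for some $\tau>0$

$$\chi_{0;0}=0,\qquad L_n\le(n+1)^\tau\quad\text{for all }n\in\mathbb N_0. \tag{3.1}$$

Let $Q_nf$ be the mean over $[-1,1]$ of the polynomial of degree at most $n$ that interpolates $f$ at these points. Then $Q_n$ is exact in degree at most $n$, its norm is at most $(n+1)^\tau$, and $Q_0f=f(0)$. Put $Q_{-1}:=0$. The Smolyak rule of a finite, downward closed set $\Lambda\subseteq\mathcal F$ is

$$Q_\Lambda:=\sum_{\boldsymbol\eta\in\Lambda}\Delta_{\boldsymbol\eta},\qquad\Delta_{\boldsymbol\eta}:=\bigotimes_{j\in\mathbb N}(Q_{\eta_j}-Q_{\eta_j-1}).$$

The factors with $\eta_j=0$ are evaluations at $y_j=0$. Expanding the differences gives $Q_\Lambda=\sum_{\boldsymbol\nu\in\Lambda}c_{\Lambda;\boldsymbol\nu}\bigotimes_jQ_{\nu_j}$ with integer coefficients $c_{\Lambda;\boldsymbol\nu}$. Hence $Q_\Lambda$ uses at most $\sum_{\boldsymbol\nu\in\Lambda}w_{\boldsymbol\nu}$ quadrature points.

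### 3.1 Convergence for $(\boldsymbol b,\varepsilon)$-holomorphic functions

**Lemma 3.1.** *Assume (3.1), and let $\Lambda$ be finite and downward closed. For every $\boldsymbol\nu\in\mathcal F$ we have $|(I-Q_\Lambda)\boldsymbol y^{\boldsymbol\nu}|\le w_{\boldsymbol\nu}^{\tau+2}$. Moreover, $(I-Q_\Lambda)\boldsymbol y^{\boldsymbol\nu}=0$ unless $\boldsymbol\nu\in\mathcal F_2\setminus\Lambda$.*

*Proof.* Put $a_{i,n}:=(Q_i-Q_{i-1})y^n$, so that $\Delta_{\boldsymbol\eta}\boldsymbol y^{\boldsymbol\nu}=\prod_ja_{\eta_j,\nu_j}$. By exactness, $a_{i,n}=0$ for $i>n$, and $\sum_{i=0}^na_{i,n}=Q_ny^n$ is the mean of $y^n$. Therefore

$$(I-Q_\Lambda)\boldsymbol y^{\boldsymbol\nu}=\sum_{\boldsymbol\eta\le\boldsymbol\nu,\ \boldsymbol\eta\notin\Lambda}\ \prod_ja_{\eta_j,\nu_j}.$$

If $\boldsymbol\nu\in\Lambda$, the sum is empty. If some $\nu_j=1$, every term vanishes, because $Q_iy=0$ for all $i\ge-1$. For $i=0$ this uses $\chi_{0;0}=0$.

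In general, $a_{0,0}=1$, and $|a_{i,n}|\le2(1+n)^\tau\le(1+n)^{\tau+1}$ whenever $i\le n$ and $n\ge1$. So the sum has at most $w_{\boldsymbol\nu}$ terms, each of modulus at most $w_{\boldsymbol\nu}^{\tau+1}$. $\square$

The following theorem contains [12, Thm. 3.3].

**Theorem 3.2.** *Let $u:U\to X$ satisfy Assumption 2.1, and assume (3.1). Let $(m_{\boldsymbol\nu})$ and $K$ be as in Theorem 2.4 with $k=2$ and $r=\tau+2$. For $N\in\mathbb N$ set*

$$\delta_N:=\min\{m_{\mathbf 0},(K/N)^{2/p}\},\qquad\Lambda_N:=\{\boldsymbol\nu\in\mathcal F:m_{\boldsymbol\nu}\ge\delta_N\}.$$

*Then $\Lambda_N$ is nonempty, downward closed and independent of $u$, and*

$$|\Lambda_N|\le\sum_{\boldsymbol\nu\in\Lambda_N}w_{\boldsymbol\nu}\le N,\qquad\|Iu-Q_{\Lambda_N}u\|_X\le C_uK^{2/p}N^{-(2/p-1)}. \tag{3.2}$$

*In particular, $Q_{\Lambda_N}$ uses at most $N$ quadrature points. For any $q\in(0,p)$ and any $Z$ satisfying Assumption 2.5, the sequence $(m_{\boldsymbol\nu})$ may be chosen to have properties (i)–(iii) of Proposition 2.6 with $k=2$.*

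*Proof.* The set $\Lambda_N$ contains $\mathbf 0$, and it is downward closed because $(m_{\boldsymbol\nu})$ is monotonically decreasing. If $\delta_N=m_{\mathbf 0}$, then $\Lambda_N=\{\mathbf 0\}$ and the first claim in (3.2) is clear. Otherwise,

$$\sum_{\boldsymbol\nu\in\Lambda_N}w_{\boldsymbol\nu}\le\delta_N^{-p/2}\sum_{\boldsymbol\nu\in\mathcal F}w_{\boldsymbol\nu}m_{\boldsymbol\nu}^{p/2}=N.$$

Let $M$ be so large that all elements of $\Lambda_N$ are supported in $\{1,\dots,M\}$. Then $Q_{\Lambda_N}u=Q_{\Lambda_N}u^M$. The operator $I-Q_{\Lambda_N}$ is bounded on $C(U,X)$, so it can be applied to (2.2) term by term. Lemma 3.1 and (2.5) give

$$\|Iu^M-Q_{\Lambda_N}u\|_X\le\sum_{\boldsymbol\nu\in\mathcal F_2\setminus\Lambda_N}w_{\boldsymbol\nu}^{\tau+2}\|u_{\boldsymbol\nu}\|_X\le C_u\sum_{m_{\boldsymbol\nu}<\delta_N}m_{\boldsymbol\nu}\le C_u\,\delta_N^{1-p/2}K.$$

Since $\delta_N\le(K/N)^{2/p}$, the right-hand side is at most $C_uK^{2/p}N^{1-2/p}$. Letting $M\to\infty$ proves (3.2).

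We used only the properties of $(m_{\boldsymbol\nu})$ stated in Theorem 2.4. The argument therefore also applies to the sequence of Proposition 2.6. $\square$

### 3.2 Complexity

Let $n(\Lambda)$ be the largest entry, and $d(\Lambda)$ the largest support size, among the multiindices in $\Lambda$. The cost measure of [12, (3.14)], which charges unit cost for each evaluation of the integrand, is

$$\operatorname{cost}(Q_\Lambda):=n(\Lambda)^4+2^{d(\Lambda)}|\Lambda|+\sum_{\boldsymbol\nu\in\Lambda,\ c_{\Lambda;\boldsymbol\nu}\ne0}w_{\boldsymbol\nu}.$$

We recover [12, Cor. 3.13] without using the vanishing of any coefficient $c_{\Lambda;\boldsymbol\nu}$.

**Corollary 3.3.** *Let Assumption 2.1 and (3.1) hold, and let $\alpha>0$. There is $C>0$ such that for every $N\in\mathbb N$ some downward closed set $\Lambda$ satisfies*

$$\sum_{\boldsymbol\nu\in\Lambda}w_{\boldsymbol\nu}\le N,\qquad\operatorname{cost}(Q_\Lambda)\le CN,\qquad\|Iu-Q_\Lambda u\|_X\le CN^{-(2/p-1)/(1+\alpha)}.$$

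*Proof.* Use Theorem 3.2 with a sequence satisfying (2.8), for instance the one for $Z=\mathbb N_0$ and $q=p/2$. There is $c>0$ such that $m_{\boldsymbol\nu}\ge cJ^{-2/p}$ for all $J\in\mathbb N$ and $\boldsymbol\nu\in\Lambda_J$. By (2.8), $n(\Lambda_J)=O(\log J)$ and $d(\Lambda_J)=o(\log J)$ as $J\to\infty$. Together with (3.2), this gives $\operatorname{cost}(Q_{\Lambda_J})=O(J^{1+\alpha})$. Take $\Lambda=\Lambda_J$ with $J=\lceil N^{1/(1+\alpha)}\rceil\le N$. $\square$

## 4 Conclusions and generalizations

Under Assumption 2.1 and (3.1), the rate $2/p-1$ follows from one Cauchy estimate per support, the root test, and the cancellation observed in [12]. The measure enters only through its product structure, its total mass and its vanishing first moments. The proof is therefore unchanged if $\mu$ is the countable product of any probability measure on $[-1,1]$ with mean zero, and $Q_n$ integrates the interpolant against that measure.

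The argument has two limitations. First, Lemma 2.3 needs $p<1$. This is the full range of [12, Thm. 3.3], but we do not recover the auxiliary result [12, Lemma 2.6], which includes $p=1$. Second, the majorant (2.6) retains only the power $b_j^k$, however large $\nu_j$ is, and the constant $K$ may be large. We make no claim that our index sets perform as well as those of [12] for moderate $N$.
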